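# When Does Masked N-simplicial Attention Stop Smoothing?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dussolle and Liò (2025) bound the residual of masked N-simplicial attention by a decaying exponential, under a smallness assumption on the features. We determine how far this conclusion extends to normalized tokens at Gaussian initialization, without skip connections or MLPs. Let $\lambda$ be the second eigenvalue modulus of the mask. At every sufficiently large finite width, almost every input has a positive probability of over-smoothing if $N\lambda^2\le1$, and probability zero if $N\lambda^2>1$. Below the threshold we obtain the exact rate. For the causal mask, orders $N\le4$ collapse almost surely, while orders $N\ge5$ keep full rank uniformly in depth. For every $N\ge2$, some optimal expanders lie above the threshold.

## 1 Introduction

Stacked attention layers tend to merge all tokens into one vector, both without a mask (Dong et al., 2021) and with one (Wu et al., 2024). Building on 2-simplicial attention (Clift et al., 2019; Roy et al., 2025), Dussolle and Liò (2025) let each token attend to $N$-tuples of tokens and give analogous upper bounds on the residual. They conclude that higher-order attention smooths much as ordinary attention does. They also ask whether it faces the same trade-off between over-smoothing and over-squashing.

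In this work we prove lower bounds on the residual. Multiplying $N$ independent value vectors stretches small differences between tokens by about $\sqrt N$, while averaging over the mask shrinks them by $\lambda$. We show that the product of these two numbers decides the behavior of the nonlinear network at infinite depth.

Three earlier results are closest to ours. Wu et al. (2024) construct special value matrices for which normalized causal attention avoids rank one on a set of inputs of positive measure. Epping et al. (2024) find a non-smoothing phase in graph convolutional networks by linearizing the infinite-width covariance recursion. Scardala et al. (2026) prove a Lyapunov exponent criterion for unmasked continuous-depth transformers, in which an MLP supplies the expansion. Our results hold at finite width and for standard random weights, and the expansion comes from attention itself.

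Adding a Lyapunov exponent to the logarithm of a graph eigenvalue is the classical linear test for synchronization (Pecora and Carroll, 1998). The difficulty is to make it an almost sure statement about the nonlinear system. Without a mask, each pairwise difference obeys its own linearized equation, which Scardala et al. use. With a mask, stable, neutral and unstable modes coexist, and nonlinear terms from the stable modes can cancel the unstable ones.

**Contributions.**

- **Sharp threshold:** the sign of an explicit exponent decides whether over-smoothing can occur, and its value is the rate. At large width the boundary is $N\lambda^2=1$. §3.1
- **Rank one or full rank:** wide causal networks pass from almost sure collapse to full rank between $N=4$ and $N=5$. §3.2
- **Expanders that do not over-smooth:** for $N\ge2$, avoiding collapse does not require a small spectral gap. §3.3

## 2 Methods

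### 2.1 Preliminary

The tokens are the rows $x_1,\dots,x_n$ of $X\in\mathbb R^{n\times d}$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\odot$ for the entrywise product, and $\mathrm{res}(X)$ for $X$ with its mean row subtracted from each row.

A mask gives each token $i$ a set $E_i\subseteq[n]^N$ of source tuples $\mathbf k=(k_1,\dots,k_N)$. The layer of Dussolle and Liò, without skip connection, outputs

$$y_i=\sum_{\mathbf k\in E_i}\mathcal A_{i\mathbf k}\bigodot_{m=1}^N x_{k_m}W_V^{(m)},\qquad 
\mathcal A_{i\mathbf k}=\underset{\mathbf k\in E_i}{\mathrm{softmax}}\Big(\frac1{\sqrt d}\sum_{a=1}^d(x_iW_K^{(0)})_a\prod_{m=1}^N(x_{k_m}W_K^{(m)})_a\Big).$$

### 2.2 Normalized N-simplicial attention

For $N\ge2$ the scale must be fixed before the residual is informative. Stack the layers above, let $R_t$ be the largest token norm at depth $t$, and let $V$ be the supremum of the operator norms of the value matrices. Then $R_{t+1}\le V^NR_t^N$, so $q_t=V^NR_t^{N-1}$ satisfies $q_{t+1}\le q_t^N$. The hypothesis of the masked theorem of Dussolle and Liò implies $q_0\le1$.

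If $q_0<1$, all features tend to zero, whatever the mask. If $q_0=1$, the conclusion of that theorem can fail. Take $n=2$, $d=1$, all weights equal to $1$, $E_1=\{(1,\dots,1)\}$ and $E_2=\{1,2\}^N\setminus E_1$. Token 1 is a center with a self-loop, and $X=(1,0)^\top$ is a fixed point.

We therefore follow each layer by RMS normalization:

$$x_i^{(t+1)}=y_i/|y_i|.$$

Inputs lie in $(\mathbb S^{d-1})^n$, and "almost every input" refers to the uniform measure. Almost surely no $y_i$ vanishes (Lemma A.1). *Collapse* is the event $|\mathrm{res}(X^{(t)})|\to0$.

**Assumptions.** *We have $n\ge2$, $d\ge3$ and $N\ge1$. Each $E_i$ is invariant under permuting the $N$ sources, and contains a tuple in which $i$ occurs. All weight entries in all layers are independent centered Gaussians. Value entries have variance $1$, and key entries have an arbitrary variance $\sigma^2>0$.*

Because of the normalization, the choice of value variance loses no generality.

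### 2.3 Mixing of the mask and gain of the layer

**Definition 2.1 (Second eigenvalue).** Let $P_{ij}$ be the fraction of tuples in $E_i$ whose first source is $j$. Remove one copy of the eigenvalue $1$ from the spectrum of the stochastic matrix $P$. The largest remaining modulus is $\lambda$.

Without a mask, $\lambda=0$. For the causal mask $E_i=[i]^N$, the eigenvalues are $1,\frac12,\dots,\frac1n$, so $\lambda=\frac12$.

**Definition 2.2 (Gain).** Let $g_1,h_1,\dots,g_N,h_N$ be independent standard Gaussian vectors in $\mathbb R^d$. Put

$$B=\bigodot_m g_m,\qquad \dot B=\sum_m h_m\odot\bigodot_{l\ne m}g_l,\qquad S=\frac{|\dot B^\perp|}{|B|},\qquad \chi_{N,d}=\mathbb E\log S,$$

where $\dot B^\perp$ is the component of $\dot B$ orthogonal to $B$.

## 3 Theoretical analysis

### 3.1 Over-smoothing threshold for masked N-simplicial attention

> **Theorem 3.1.** Let $\Lambda=\chi_{N,d}+\log\lambda\in[-\infty,\infty)$.
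>
> (i) If $\Lambda>0$, there is $\varepsilon>0$, depending only on the mask, $d$ and $\sigma$, such that for almost every input, almost surely,
> $$\limsup_{t\to\infty}|\mathrm{res}(X^{(t)})|\ge\varepsilon .$$
>
> (ii) If $\Lambda<0$, every input whose tokens lie in an open hemisphere collapses with positive probability. This probability tends to $1$ as $|\mathrm{res}(X^{(0)})|\to0$. For almost every input, almost surely on the event of collapse,
> $$\limsup_{t\to\infty}\tfrac1t\log|\mathrm{res}(X^{(t)})|=\Lambda .$$

The proof is in Appendix A. In particular, no upper bound of the form $Ce^{at}$ with $a<\min(\Lambda,0)$ can hold. The next result, proved in Appendix B, locates the threshold.

> **Proposition 3.2.** For fixed $N$, as $d\to\infty$,
> $$\chi_{N,d}=\tfrac12\log N-\frac{3^{N-1}}{2Nd}+O(d^{-3/2}).$$

The correction is negative, which settles the boundary case $N\lambda^2=1$. Also, linearly independent tokens always lie in an open hemisphere. We obtain the following.

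**Corollary 3.3.** *There is $d_0=d_0(N,\lambda)$ such that, for $d\ge d_0$, we have $\Lambda>0$ if $N\lambda^2>1$ and $\Lambda<0$ otherwise. For $d\ge\max(d_0,n)$ and almost every input,*

$$\boxed{\ \mathbb P(\text{collapse})>0\iff N\lambda^2\le1.\ }$$

This has the form of the threshold of Kesten and Stigum (1966) for branching processes, with the simplicial order as the branching number.

Ordinary attention never crosses it. For $N=1$, the variables $|\dot B^\perp|^2$ and $|B|^2$ are chi-squared with $d-1$ and $d$ degrees of freedom. Hence $\Lambda<0$ for every mask and every width.

### 3.2 Rank one or full rank for the causal mask

Avoiding collapse is weaker than keeping rank. For example, random attention can send tokens to two antipodal points (Fedorov et al., 2026). For the causal mask we exclude this and strengthen both halves of Theorem 3.1. Let $s_{\min}(X)$ be the $\min(n,d)$-th singular value of $X$.

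> **Theorem 3.4.** Consider the causal mask.
>
> (i) If $\chi_{N,d}<\log2$, every input collapses almost surely.
>
> (ii) If $\chi_{N,d}>\log2$, every input with $x_1\ne\pm x_2$ satisfies
> $$\inf_t\mathbb E|\mathrm{res}(X^{(t)})|>0\qquad\text{and}\qquad\lim_{s\to0}\ \limsup_{t\to\infty}\ \mathbb P\big(s_{\min}(X^{(t)})\le s\big)=0 .$$
>
> For $d\ge d_0(N,\frac12)$ and all $n$ and $\sigma$, case (i) applies when $N\le4$ and case (ii) when $N\ge5$.

The proof is in Appendix C. The condition in (ii) is needed, since the first two tokens stay parallel forever if they start parallel.

### 3.3 Over-smoothing/over-squashing trade-off

For $N=1$, Dussolle and Liò argue that slowing down over-smoothing calls for a mask of large radius. A large radius forces a small spectral gap, which favors over-squashing.

**Does this constraint survive at higher order?** In our setting it does not. Given a graph, let $E_i$ consist of all $N$-tuples from the closed neighborhood of $i$.

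**Corollary 3.5.** *Let $N\ge2$ and $3\le k<4N$. If $n$ and $d$ exceed constants depending only on $N$, then every $k$-regular graph on $n$ vertices has $\Lambda>0$.*

**Proof.** Here $P=(I+\mathrm{Adj})/(k+1)$. By the Alon–Boppana bound (Nilli, 1991), the second adjacency eigenvalue is at least $2\sqrt{k-1}-o(1)$ as $n\to\infty$. So $\lambda\ge\lambda_k-o(1)$, where $\lambda_k=(1+2\sqrt{k-1})/(k+1)$. For $k\ge5$ we have $\lambda_k^2>4/(k+1)\ge1/N$. For $k=3,4$ we have $\lambda_k^2>\frac12\ge1/N$. Apply Proposition 3.2. ∎

This includes Ramanujan graphs, which have logarithmic radius and asymptotically optimal spectral gap.

**Consequences.** At large width, order $N$ avoids collapse whenever the gap $1-\lambda$ is below $1-N^{-1/2}$. This range is empty for ordinary attention and exhausts $[0,1)$ as $N$ grows. The threshold does not involve $\sigma$, so making the logits small does not move it.

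## 4 Conclusion

At Gaussian initialization and large width, exponential over-smoothing of normalized masked N-simplicial attention is possible for generic inputs exactly when $N\lambda^2\le1$. Beyond this point the product of values prevents collapse, and under the causal mask it preserves full rank.

We do not treat widths at which $\Lambda$ is exactly zero, trained weights, or masks that are not symmetric in their sources, such as path-sparse masks. For general masks, our lower bound is a limit superior with a non-explicit constant. Whether it can be raised to a rank statement like Theorem 3.4 remains open.

## A Proof of Theorem 3.1: Over-smoothing threshold

Carbery and Wright (2001) show that a nonzero polynomial $q$ of degree at most $k$ in independent Gaussians satisfies

$$\mathbb P(|q|\le s\,\mathbb E|q|)\le Cks^{1/k},\tag{CW}$$

with $C$ absolute. Hence $|q|$ has a finite negative moment. Together with Markov's inequality, (CW) also bounds each moment of $\log(|q|/\mathbb E|q|)$ in terms of $k$ alone.

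As $S^2$ is a ratio of such polynomials, $\kappa(p)=\mathbb ES^p$ is finite near $p=0$, and $\log\kappa(p)=p\chi+o(p)$, where $\chi=\chi_{N,d}$. Using small powers as Lyapunov functions is standard for stochastic flows (Baxendale and Stroock, 1988). Below, $\eta\in(0,1)$ is small enough for all moments used to be finite. The constants $c,C>0$ do not depend on the state or the depth.

**Proof.** Rotate the tokens after each layer so that $x_1=e_1$. Let $\delta\in\mathbb R^{(n-1)\times(d-1)}$ list the geodesic normal coordinates of $x_2,\dots,x_n$ at $e_1$, with a fixed vector of length $\pi$ representing $-e_1$. Then $\delta$ is bounded and $|\delta|\asymp|\mathrm{res}(X)|$.

Let $\bar P=(P_{ij}-P_{1j})_{i,j\ge2}$. This is the matrix of $P$ on $\mathbb R^n/\mathbb R\mathbf 1$, so its spectral radius is $\lambda$.

By Lemma A.2, we may take $\delta_{t+1}=G_t(\delta_t)$, where the $G_t$ are independent copies of a random map $G$ with $G(0)=0$. Its linear part is $L\delta=\bar P\delta J$, and $|vJ|$ has the law of $S$ for every unit vector $v$. Moreover, there is a random $M\ge\max(1,\|J\|)$, with a finite positive moment, such that

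$$|G(\delta)-G(\tilde\delta)-L(\delta-\tilde\delta)|\le M\rho\,|\delta-\tilde\delta|\quad\text{whenever }\rho:=\max(|\delta|,|\tilde\delta|)\le1/M.\tag{A.1}$$

Since $G$ is bounded, it follows that for all $\delta$,

$$|G(\delta)-L\delta|\le CM^2|\delta|^2.\tag{A.2}$$

**Step 1: measuring the modes.** Suppose $0<\mu_2<\mu_1$, and no eigenvalue of $\bar P$ has modulus in $[\mu_2,\mu_1]$. Let $\Pi_1$ and $\Pi_2$ be the real spectral projections for the moduli above and below this interval. Define

$$u(\delta)^2=\sum_{j\ge0}\mu_1^{2j}|\bar P^{-j}\Pi_1\delta|^2,\qquad \Phi(\delta)=\sum_{j\ge0}\mu_2^{-j\eta}\sum_i|(\bar P^j\Pi_2\delta)_i|^\eta ,$$

where the inverse is taken on the range of $\Pi_1$ and $i$ runs over rows. Both series converge geometrically. The function $u$ is a seminorm, $u^\eta$ and $\Phi$ are subadditive, and $u^\eta+\Phi\asymp|\delta|^\eta$. Shifting $j$ gives $u(\bar P\delta)\ge\mu_1u(\delta)$ and $\Phi(\bar P\delta)\le\mu_2^\eta\Phi(\delta)$.

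When $u(\delta)>0$, the ratio $u(\delta J)^2/u(\delta)^2$ is a convex combination of variables distributed as $S^2$. Jensen's inequality therefore gives

$$\mathbb E\,u(L\delta)^\eta\ge\mu_1^\eta\kappa(\eta)u(\delta)^\eta,\qquad \mathbb E\,u(L\delta)^{-p}\le\mu_1^{-p}\kappa(-p)u(\delta)^{-p}\quad(p=\eta,2\eta).\tag{A.3}$$

Minkowski's inequality gives

$$\mathbb E\,\Phi(L\delta)^q\le\mu_2^{q\eta}\kappa(q\eta)\Phi(\delta)^q\quad(q=1,2).\tag{A.4}$$

By (A.2) and subadditivity, replacing $L\delta$ by $G(\delta)$ changes $\mathbb Eu^\eta$ and $\mathbb E\Phi$ by at most $C|\delta|^{2\eta}$.

**Step 2: the upper bound when $\Lambda<0$.** Fix $a\in(\Lambda,0)$. Choose $\mu_2>\lambda$, so that $\Pi_1=0$, and $\eta$ such that $\mu_2^\eta\kappa(\eta)<e^{a\eta}$. On some ball $|\delta|\le\varepsilon$ we then have $\mathbb E\Phi(G(\delta))\le e^{a\eta}\Phi(\delta)$.

Thus $e^{-a\eta t}\Phi(\delta_t)$, stopped on leaving the ball, is a nonnegative supermartingale. The chain leaves with probability at most $C|\delta_0|^\eta$, and otherwise $|\delta_t|=O(e^{at})$ almost surely. Applying this from each deterministic time and letting $a\downarrow\Lambda$ shows that the rate is at most $\Lambda$ on the event of collapse.

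If $\langle w,x_i\rangle>0$ for all $i$, the values $W_V^{(m)}=w^\top e_1$ send every token to $e_1$. Nearby weights have positive probability and give an arbitrarily small residual. This proves (ii), apart from the lower bound on the rate.

**Step 3: a trajectory that stays close is summable.** *For every $\eta_0>0$ there is $\varepsilon>0$ such that, almost surely, $\limsup|\delta_t|<\varepsilon$ implies $\sum_t|\delta_t|^{\eta_0}<\infty$.*

Since $S$ is not constant, $\kappa(\eta)^{-1/\eta}$ is strictly decreasing in $\eta>0$. Choose $\eta\le\eta_0$ so that this number is not the modulus of an eigenvalue of $\bar P$. This choice is what removes neutral modes. Take $\mu_2$ and $\mu_1$ just below and above it, so that

$$\mu_2^\eta\kappa(\eta)<1<\mu_1^\eta\kappa(\eta).$$

Let $H=u^\eta-\Phi$, an instability function in the sense of Chetaev (1961). By Step 1, on a small ball $|\delta|\le\varepsilon$,

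$$\mathbb EH(G(\delta))-H(\delta)\ge2c|\delta|^\eta-C|\delta|^{2\eta}\ge c|\delta|^\eta .$$

Fix $T$, and let $\tau$ be the first time $t\ge T$ with $|\delta_t|>\varepsilon$. Optional stopping gives $\mathbb E\sum_{T\le t<\tau}|\delta_t|^\eta\le2\sup|H|/c<\infty$. A union over $T$ proves the claim.

**Step 4: summable trajectories cannot beat the rate $\Lambda$.** *Let $-\infty<a<\Lambda$. There is $\eta_0>0$ such that, for a uniformly random input, the event*

$$\mathcal C=\Big\{\sum_t|\delta_t|^{\eta_0}<\infty,\ \ \sup_te^{-at}|\delta_t|<\infty\Big\}$$

*has probability zero.*

We use a probabilistic version of the cone argument from stable manifold theory. Choose $\mu_2<\mu_1<\lambda$ above all smaller eigenvalue moduli, with $\log\mu_1+\chi>a$. For small $\eta$,

$$(\mu_2/\mu_1)^\eta\sqrt{\kappa(2\eta)\kappa(-2\eta)}<1,\qquad e^{a\eta}\mu_1^{-\eta}\kappa(-\eta)<1.\tag{A.5}$$

Set $\eta_0=\eta/4$, and let $\xi>0$ be a small constant.

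Run two trajectories with the same maps $G_t$ from deterministic points. Write $\Delta_t=\delta_t-\tilde\delta_t$, and suppose $\Delta_0=\Pi_1\Delta_0\ne0$. Put

$$\rho_t=\max(|\delta_t|,|\tilde\delta_t|),\qquad\Theta_t=\Phi(\Delta_t)/u(\Delta_t)^\eta,$$

so that $\Theta_0=0$. Call step $t$ *good* if $|\Delta_{t+1}-L_t\Delta_t|\le\rho_t^{1/2}u(L_t\Delta_t)$. Define two stopping times:

- $\tau$ is the first $t$ with $\sum_{s\le t}\rho_s^{\eta_0}>2\xi$;
- $\zeta$ is the first $t\ge1$ such that step $t-1$ is not good or $\Theta_t\ge1$.

Condition on the past $\mathcal F_t$, with $t<\tau\wedge\zeta$. Then $\rho_t$ is small and $|\Delta_t|\le Cu(\Delta_t)$. By (A.1), the step is good unless $M_t>\rho_t^{-1/4}$ or $u(L_t\Delta_t)<C\rho_t^{1/4}u(\Delta_t)$. By Markov's inequality and (A.3), these events have probability at most $C\rho_t^{\eta_0}$.

On a good step,

$$u(\Delta_{t+1})\ge(1-C\rho_t^{1/2})\,u(L_t\Delta_t)>0,\qquad\Phi(\Delta_{t+1})\le\Phi(L_t\Delta_t)+C\rho_t^{\eta/2}u(L_t\Delta_t)^\eta .$$

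Combine these with (A.3)–(A.5) and Cauchy–Schwarz. For $\xi$ small, there is $\gamma<1$ such that

$$\mathbb E[\Theta_{t+1}1_{\rm good}\mid\mathcal F_t]\le\Theta_t+C\rho_t^{\eta_0},\qquad 
\mathbb E[e^{a\eta}u(\Delta_{t+1})^{-\eta}1_{\rm good}\mid\mathcal F_t]\le\gamma\,u(\Delta_t)^{-\eta}.\tag{A.6}$$

The constant $C$ does not depend on $\xi$.

Let $\hat\Theta_t$ equal $\Theta_t$ before $\zeta$, and $1$ from $\zeta$ on. Its drift at a time $t<\tau$ is at most $C\rho_t^{\eta_0}$, so $\mathbb E\hat\Theta_{t\wedge\tau}\le2C\xi$. For small $\xi$ this yields

$$\mathbb P(\tau=\infty,\ \zeta<\infty)\le\tfrac14 .\tag{A.7}$$

The second inequality in (A.6) shows that $\sum_{t<\tau\wedge\zeta}(e^{-at}u(\Delta_t))^{-\eta}$ has finite mean. Hence $e^{-at}|\Delta_t|\to\infty$ almost surely on $\{\tau=\zeta=\infty\}$.

Now let $\mathcal C_T=\mathcal C\cap\{\sum_{t\ge T}|\delta_t|^{\eta_0}\le\xi\}$, and let $f(\delta)$ be the probability of $\mathcal C_0$ starting from $\delta$. If both trajectories satisfy $\mathcal C_0$, then $\tau=\infty$ and $e^{-at}|\Delta_t|$ is bounded, so almost surely $\zeta<\infty$. By (A.7),

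$$f(\delta_0)+f(\tilde\delta_0)\le\tfrac54 .$$

Thus $\{f>\frac23\}$ meets every line parallel to $\Delta_0$ at most once. By Fubini's theorem it is Lebesgue null.

For a uniform input, each $\delta_t$ has a density (Lemma A.3). So for $t\ge T$, almost surely,

$$\mathbb P(\mathcal C_T\mid\mathcal F_t)\le\mathbb P(\mathcal C_t\mid\mathcal F_t)=f(\delta_t)\le\tfrac23 .$$

By Lévy's zero–one law the left side tends to $1_{\mathcal C_T}$, so $\mathbb P(\mathcal C_T)=0$. The claim follows because $\mathcal C=\bigcup_T\mathcal C_T$.

**Step 5: conclusion.** If $\Lambda>0$, apply Step 4 with $a=0$, then Step 3 with the resulting $\eta_0$. This gives (i) for a uniform input.

If $-\infty<\Lambda<0$, a trajectory of rate less than $\Lambda$ lies in $\mathcal C$ for some rational $a<\Lambda$, which has probability zero. This completes (ii). In both cases Fubini's theorem passes from a uniform input to almost every input. ∎

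**Lemma A.1.** *For every $X\in(\mathbb S^{d-1})^n$, almost surely all $y_i$ are nonzero.*

**Proof.** Pick $w$ with $a_j=\langle w,x_j\rangle\ne0$ for all $j$, and write $a_{\mathbf k}=\prod_ma_{k_m}$. Take $W_K^{(0)}=-\beta\sqrt d\,w^\top e_1$, and all other matrices equal to $w^\top e_1$. The logits are $-\beta a_ia_{\mathbf k}$, and each $y_i$ is a multiple of $e_1$. As $\beta\to\infty$,

$$y_i\to\Big(\min_{\mathbf k\in E_i}a_{\mathbf k}\Big)e_1\ \text{ if }a_i>0,\qquad y_i\to\Big(\max_{\mathbf k\in E_i}a_{\mathbf k}\Big)e_1\ \text{ if }a_i<0.\tag{A.8}$$

So $|y_i|^2$ is a real-analytic function of the weights that is not identically zero. Its zero set is null. ∎

**Lemma A.2.** *There is a random map $G$ with the properties listed up to (A.1), whose iterates have the same process of Gram matrices, in law, as the network.*

**Proof.** Let $B=\bigodot_me_1W_V^{(m)}$. Define $G$ by four operations:

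1. apply the normalized layer;
2. apply an orthogonal map, depending only on $B$, that sends $B/|B|$ to $e_1$;
3. rotate the first token to $e_1$ in the plane they span, using any fixed orthogonal map that does so if they are antipodal;
4. apply an independent uniform orthogonal map fixing $e_1$.

Obtain $\delta_0$ from the input by a uniform orthogonal map sending $x_1$ to $e_1$. Gaussian weights are rotation invariant, so the law of a layer's output depends only on the Gram matrix of its input. The inserted rotations therefore preserve the law of the Gram process, and hence of the residual norms.

At $\delta=0$, attention is uniform on each $E_i$ and every tuple has value $B$. Thus $G(0)=0$. The derivatives of the attention weights sum to zero, so they do not contribute to the derivative of $y_i$. By symmetry of $E_i$, each source position has marginal $P$. With $\delta_1=0$, the derivative of $y_i$ is therefore

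$$\sum_jP_{ij}D(\delta_j),\qquad D(v)=\sum_m(0,v)W_V^{(m)}\odot\bigodot_{l\ne m}e_1W_V^{(l)} .$$

For a unit vector $v$, the pair $(B,D(v))$ has the law of $(B,\dot B)$. Normalization projects orthogonally to $B$ and divides by $|B|$. To first order, the third operation subtracts the displacement of token 1. Hence $L\delta=\bar P\delta J$, with $|vJ|=|D(v)^\perp|/|B|$.

Let $\omega$ be one plus the sum of the norms of the weight matrices. Softmax has bounded first and second derivatives, so $y_i$ and its first two derivatives in $\delta$ are at most $C\omega^C$. Take $M=C'(\omega+1/|B|)^{C'}$ with $C'$ large. On $|\delta|\le1/M$ we have $|y_i-B|\le|B|/2$, so $G$ is smooth there, with its first two derivatives bounded by $M$. Taylor's formula gives (A.1). By (CW), $M$ has a finite positive moment. ∎

**Lemma A.3.** *For a uniform input, every $\delta_t$ has a density.*

**Proof.** By construction, $\delta_t$ is distributed as the coordinates of $X^{(t)}$ after a uniform orthogonal map sending $x_1^{(t)}$ to $e_1$. So it suffices that $X^{(t)}$ has a density. This follows by induction if the map from (tokens, weights) to normalized outputs is a submersion almost everywhere.

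Let $Y$ have rows $y_i$. The map is a submersion exactly when the range of the differential of $Y$, together with the $n$ matrices that keep one row of $Y$ and zero the others, spans $\mathbb R^{n\times d}$. This fails on the zero set of an analytic Gram determinant on a connected manifold. One point where it holds is therefore enough.

Since $d\ge3$, we can choose $w$ and distinct unit vectors $x_j$ with $\langle w,x_j\rangle=1$. Take $W_K^{(0)}=\beta\sqrt d\,I$ and $W_K^{(1)}=W_V^{(1)}=I$. Let every column of the remaining matrices be $w^\top$.

Then $y_i=\sum_jc_{ij}(X)x_j$ with scalar functions $c_{ij}$, and at the chosen point the logits are $\beta\langle x_i,x_{k_1}\rangle$. Some tuple of $E_i$ has $k_1=i$. As $\beta\to\infty$, it follows that $c_{ii}\to1$ with derivative $O(\beta)$, while the other $c_{ij}$ and their derivatives are exponentially small. So $y_i/c_{ii}$ tends to $x_i$ together with its first derivative at this point. The derivative of the normalized layer in $X$ tends to the identity, and is invertible for large $\beta$. ∎

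## B Proof of Proposition 3.2: Gain at large width

**Proof.** Put $p=|\dot B|^2/(Nd)$, $q=|B|^2/d$ and $r=\langle\dot B,B\rangle/(\sqrt N d)$. Then

$$\log S^2=\log N+F,\qquad F=\log(pq-r^2)-2\log q .$$

The vector $(p,q,r)$ is an average of $d$ i.i.d. vectors with mean $(1,1,0)$ and all moments finite. Its distance $Z$ from the mean satisfies $\mathbb EZ^j=O(d^{-j/2})$. On $\{Z\le\frac14\}$,

$$F=(p-1)-(q-1)-\tfrac12(p-1)^2+\tfrac12(q-1)^2-r^2+O(Z^3).$$

The nonnegative polynomials $pq-r^2$ and $q$ have degree at most $4N$, and means $1-1/d$ and $1$. By (CW), $\mathbb EF^2$ is bounded uniformly in $d$. Since $\mathbb P(Z>\frac14)=O(d^{-4})$, Cauchy–Schwarz shows that this event contributes $O(d^{-2})$. Thus

$$\mathbb EF=-\tfrac12\operatorname{Var}p+\tfrac12\operatorname{Var}q-\operatorname{Var}r+O(d^{-3/2}).$$

Given the $g_m$, the coordinate $\dot B_a$ is centered Gaussian with variance $v=\sum_m\prod_{l\ne m}g_{l,a}^2$. Therefore

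$$\mathbb EB_a^4=3^N,\qquad\mathbb E\dot B_a^2B_a^2=N3^{N-1},\qquad\mathbb E\dot B_a^4=3\,\mathbb Ev^2=N(N+2)3^{N-1}.$$

Substituting,

$$\mathbb EF=\frac{3^{N-1}}d\Big(-\frac{N+2}{2N}+\frac32-1\Big)+O(d^{-3/2})=-\frac{3^{N-1}}{Nd}+O(d^{-3/2}).\qquad∎$$

## C Proof of Theorem 3.4: Causal mask

Let $Q$ be the transition kernel of the network. By Lemma A.1 and dominated convergence, $Q$ maps continuous functions to continuous functions. So $Q^j(\cdot,\mathcal O)$ is lower semicontinuous for open $\mathcal O$. Gaussian weights have full support, so $Q^j(X,\mathcal O)>0$ whenever some $j$ layers, with all $y_i\ne0$, send $X$ into $\mathcal O$. The same facts hold for any prefix of the tokens, since a prefix evolves on its own.

Let $T_i=\sum_{\mathbf k}\mathcal A_{i\mathbf k}\,x_{k_1}\otimes\dots\otimes x_{k_N}$. If $w_a^{(m)}$ is column $a$ of $W_V^{(m)}$, then

$$y_{ia}=\langle T_i,\ w_a^{(1)}\otimes\dots\otimes w_a^{(N)}\rangle.\tag{C.1}$$

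**Proof of (i).** Use the layer of Lemma A.1 with $a_1>0$ and $\beta$ large. All outputs are $\pm e_1$. If $a_1,\dots,a_k>0>a_{k+1}$, the first $k$ outputs equal $e_1$. So does output $k+1$, by (A.8), because $\max a_{\mathbf k}\ge a_1^N>0$. Repeating with $w=e_1$ makes all tokens equal within $n$ layers.

By Theorem 3.1(ii), collapse has probability at least $\frac12$ from an open neighborhood $\mathcal O$ of the collapsed states. The function $Q^n(\cdot,\mathcal O)$ is positive and lower semicontinuous on a compact space, so it is bounded below. Hence collapse has probability at least some $c>0$ from every state. By Lévy's zero–one law, it has probability one. ∎

**Proof of (ii).** Here $N\ge2$, because $\chi_{1,d}<0$. Let $\theta_t$ be the angle between the first two tokens, and $V_t=-\log\sin\theta_t$.

We use Theorem 1 of Pemantle and Rosenthal (1999) in the following form. Suppose a nonnegative adapted process starts below a level $K$, has conditional drift at most $-c<0$ above $K$, and has increments with uniformly bounded conditional fourth moments. Then its expectations are bounded.

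Lemma C.1 verifies these hypotheses for $V_t$, so $\sup_t\mathbb EV_t<\infty$. Since $|\mathrm{res}(X^{(t)})|\ge\sin\theta_t/\sqrt2$, Jensen's inequality gives the first claim.

Let $\mathcal R_k$ be the open set where $x_1,\dots,x_k$ are linearly independent. Let $\mathcal M$ be the compact set of weak limit points of the laws of $X^{(t)}$. The bound on $\mathbb EV_t$ shows that every $\nu\in\mathcal M$ has $\nu(\mathcal R_2)=1$.

Suppose the same holds for $\mathcal R_k$, where $2\le k<\min(n,d)$. By lower semicontinuity, some $\nu\in\mathcal M$ minimizes $\nu(\mathcal R_{k+1})$. Passing to a subsequence of times gives $\nu=\nu'Q^4$ with $\nu'\in\mathcal M$. By Lemma C.2,

$$\nu(\mathcal R_{k+1})=\nu'(\mathcal R_{k+1})+\int_{\mathcal R_k\setminus\mathcal R_{k+1}}Q^4(X,\mathcal R_{k+1})\,d\nu'(X),$$

and the integrand is positive. Minimality forces $\nu'(\mathcal R_k\setminus\mathcal R_{k+1})=0$, so the minimum is $1$.

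By induction, $\nu(s_{\min}=0)=0$ for all $\nu\in\mathcal M$. Finally,

$$\limsup_t\mathbb P(s_{\min}(X^{(t)})\le s)\le\max_{\nu\in\mathcal M}\nu(s_{\min}\le s).$$

The right side tends to $0$ with $s$, by Dini's theorem for upper semicontinuous functions. ∎

**Lemma C.1.** *Let $N\ge2$. If one layer takes the angle $\theta\in(0,\pi)$ to $\theta'$, then $\log(\sin\theta'/\sin\theta)$ has fourth moment bounded uniformly in $\theta$. Its mean tends to $\chi_{N,d}-\log2$ as $\sin\theta\to0$.*

**Proof.** Write $s=\sin\theta$. By rotation invariance, take $x_1=e_1$ and $x_2=\cos\theta\,e_1+se_2$. Then $T_1=e_1^{\otimes N}$ and $T_2=\alpha T_1+sU$ with $U\perp T_1$. We have $|T_2|\le1$. Also $|U|\le\sqrt N$, because $1-\cos^{2j}\theta\le js^2$.

Condition on the keys. By (C.1), the quantities $|y_1|^2$, $|y_2|^2$ and $|y_1\wedge y_2|^2$ are polynomials in the values, with means $d$, $d|T_2|^2$ and $d(d-1)s^2|U|^2$. Since $\sin\theta'=|y_1\wedge y_2|/(|y_1||y_2|)$, (CW) shows that

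$$\log(\sin\theta'/s)-\log|U|+\log|T_2|$$

has uniformly bounded moments. It remains to bound $|U|$ and $|T_2|$ from below.

The logits are at most $\ell=d^{-1/2}\prod_{m=0}^N\|W_K^{(m)}\|$ in absolute value. The coordinate along $e_2^{\otimes N}$ therefore gives

$$\min(|T_2|,|U|)\ge2^{-N}e^{-2\ell}s^N.\tag{C.2}$$

For small $s$ we need a second bound. Let $j(\mathbf k)$ count the entries of $\mathbf k$ equal to $2$, and let $\alpha'$ be the coordinate of $U$ along $e_2\otimes e_1^{\otimes(N-1)}$. Then

$$\alpha=\sum_{\mathbf k}\mathcal A_{2\mathbf k}\cos^{j(\mathbf k)}\theta,\qquad\alpha'=\sum_{\mathbf k:\,k_1=2}\mathcal A_{2\mathbf k}\cos^{j(\mathbf k)-1}\theta .$$

Both are $C(1+\ell)$-Lipschitz on $[0,\pi]$. At $\theta=0$, all logits equal one nonzero Gaussian polynomial $b$, and $(\alpha,\alpha')=(1,\frac12)$.

At $\theta=\pi$, the logits are $-b(-1)^{j(\mathbf k)}$. As $N\ge2$, both parities of $j(\mathbf k)$ are equally frequent even when $k_1=2$ is fixed. Hence $(\alpha,\alpha')=(-\tanh b,\frac12\tanh b)$. Comparing with the nearer endpoint gives, with $C\ge1$,

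$$\min(|T_2|,2|U|)\ge|\tanh b|-C(1+\ell)s.\tag{C.3}$$

Put $s_0=|\tanh b|/(2C(1+\ell))$. Use (C.3) if $s\le s_0$, and (C.2) otherwise. In both cases,

$$\min(|T_2|,2|U|)\ge2^{-N}e^{-2\ell}s_0^N.$$

This bound does not depend on $\theta$. Its logarithm has all moments, because $\ell$ has all moments and (CW) applies to $b$. This proves the first assertion.

At either endpoint, $U$ tends to $\alpha'$ times the sum of the $N$ tensors with one factor $e_2$ and all others $e_1$. There $|\alpha'/\alpha|=\frac12$. By (C.1), $\sin\theta'/s\to S/2$ almost surely, with $g_m=e_1W_V^{(m)}$ and $h_m=e_2W_V^{(m)}$. The moment bound gives convergence of the means of the logarithms. ∎

**Lemma C.2.** *Let $N\ge2$. For $k\le\min(n,d)$, the chain almost surely never leaves $\mathcal R_k$. If $2\le k<\min(n,d)$ and $X\in\mathcal R_k$, then $Q^4(X,\mathcal R_{k+1})>0$.*

**Proof.** Let $z_i=(x_1+\dots+x_i)/i$. With zero keys, $T_i=z_i^{\otimes N}$. Take also $W_V^{(1)}=I$, and let every column of the other value matrices be a generic vector $w^\top$. We call this the *averaging layer*. It outputs $y_i=\langle w,z_i\rangle^{N-1}z_i$.

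On $\mathcal R_k$ the vectors $z_1,\dots,z_k$ are independent. So the Gram determinant of $y_1,\dots,y_k$ is an analytic function of the weights that is not identically zero. This proves the first assertion.

For the second, keep only the first $k+1$ tokens and let $X\in\mathcal R_k$. We reach $\mathcal R_{k+1}$ with positive probability in each of four cases.

1. *$z_{k+1}$ is not a multiple of any $z_j$ with $j\le k$.* The tensors $z_1^{\otimes N},\dots,z_{k+1}^{\otimes N}$ are independent. This is clear if $z_{k+1}$ lies outside the span of $z_1,\dots,z_k$. Otherwise it has at least two nonzero coefficients in that basis, so its tensor power contains a mixed term. Product tensors span the tensor space and $d\ge k+1$, so by (C.1) some value matrices make $y_1,\dots,y_{k+1}$ independent. One layer suffices.

2. *$x_{k+1}=\pm x_j$ for some $j\le k$.* In the basis $x_1,\dots,x_k$, all coefficients of $(k+1)z_{k+1}$ are $1$, except for a $0$ or a $2$ at position $j$. As $k\ge2$, case 1 applies unless $x_{k+1}=-x_k$. In that event $z_{k+1}$ is a positive multiple of $z_{k-1}$. The averaging layer then produces $x_{k+1}=x_{k-1}$, which falls under case 1. Two layers suffice.

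3. *$z_{k+1}$ is a nonzero multiple of some $z_j$ with $j\le k$.* The averaging layer leads to case 2. Three layers suffice.

4. *$z_{k+1}=0$.* The first $k$ tokens lie in an open hemisphere. As in Step 2 of Appendix A, with positive probability one layer brings them so close together that their sum has norm greater than $1$. They remain independent almost surely, and now $z_{k+1}\ne0$, so case 1 or 3 applies. Four layers suffice. ∎
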